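# Limits of Second-Order Acceleration in Score-Based Models: Wasserstein Divergence and Sharp Step Complexity beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Yu proposed a Hessian-based diffusion sampler, built on local linearization, that reaches Wasserstein accuracy $\varepsilon$ in $\widetilde{\mathcal O}(1/\varepsilon)$ steps on smooth, strongly log-concave data. We study how far this guarantee extends when all derivatives of the log density are exact. For every $\eta>0$ we construct a smooth, unimodal, sub-Gaussian density $e^{-V}$ with $-\eta\le V''\le2$ on which the Wasserstein error is infinite however small the steps are, although the Euler method converges. For a fair coin, the number of steps needed for $\mathsf W_2$ error $\varepsilon$, minimized over all time grids, is $(2+o(1))/(\varepsilon\sqrt{\log(1/\varepsilon)})$. Up to logarithms, no law on $[-1,1]$ is harder. In high dimension, the sampler can explode with probability tending to one.

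## 1 Introduction

*Diffusion models* generate data by simulating the time reversal of a noising process. Their convergence theory has two main branches. The first measures error in KL divergence or total variation (TV), where accelerated samplers are known for nearly arbitrary data [LC24, JY26, CCDR26]. The second uses the Wasserstein distance. It has been developed for strongly log-concave targets [GNZ25] and, for Euler-type schemes, for weakly log-concave [GO25] and compactly supported targets [BB25].

Yu and Yu [YY25] brought Hessian information into the second branch. Following the local linearization method [SO98], their sampler linearizes the backward drift at each step and solves the resulting equation exactly. They obtain an $\widetilde{\mathcal O}(1/\varepsilon)$ complexity under strong log-concavity and name the relaxation of that assumption as a main open direction.

In this work, we show that the assumption plays a special role for their sampler. Each step exponentiates the Hessian. This is harmless when the Hessian is negative, but between two modes it makes the injected noise exponentially large.

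Our contributions are as follows.

- In Section 3, we show that an arbitrarily small loss of convexity can make the Wasserstein error infinite, and we find the exact horizon at which this begins (Theorem 2).
- In Section 4, we compute the step complexity on a two-point target, with its leading constant, over all time grids (Theorem 3). An upper bound for every law on $[-1,1]$ (Theorem 4) then gives the worst-case complexity $\widetilde\Theta(1/\varepsilon)$ in both $\mathsf W_1$ and $\mathsf W_2$.
- In Section 5, we give a high-dimensional example in which typical samples explode (Theorem 6).

**More Related Work.** Pfarr, Timofte and Werner [PTW26] prove higher-order Wasserstein bounds beyond log-concavity, assuming globally Lipschitz Itô–Taylor coefficients. Query lower bounds such as [XP26] concern the dependence on dimension. We know of no earlier lower bound for the sampler of [YY25].

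The principle that rare trajectories can destroy the moments of a scheme comes from Hutzenthaler, Jentzen and Kloeden [HJK11]. The closest work is that of Zhou [Zho26], who makes the Euler diffusion sampler diverge by adding a superlinear error to the score. Our scores are exact and grow linearly, and the Euler method is stable on our examples.

Several ingredients have precedents. The forward process is known to be able to destroy Hessian bounds [MWXY25, BP24]. The large Hessian of a smoothed two-point law is noted in [BB25]. Theorem 4 follows the density-ratio strategy of [LY24], and Theorem 6 uses the random-energy picture of [BBDM24].

**Outline.** Section 2 describes the sampler, Sections 3–5 state the results, and Section 6 discusses them. The proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $\mathcal L(X)$ for the law of $X$. The Wasserstein distance of order $q\in[1,\infty)$ is $\mathsf W_q$, and $z_q=\|Z\|_q$ for $Z\sim\mathcal N(0,1)$. Positive constants $c,C$ may change from line to line and depend only on $q$ unless stated otherwise.

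## 2 Background and Our Setting

**Framework.** Let $p_t$ be the law of the solution of $\mathrm dX_t=-\frac12X_t\,\mathrm dt+\mathrm dB_t$ with $X_0\sim p_0$. The backward drift is $b_t(x)=x/2+\nabla\log p_t(x)$, and its Jacobian is $L_t=\nabla b_t$. Set
$$
\alpha_t=e^{-t/2},\quad\sigma_t^2=1-e^{-t},\quad\lambda_t=\frac1{e^t-1},\quad\beta_t=\frac1{2\sinh(t/2)},\quad\ell_t=\tfrac12\coth(t/2).
$$
Then $\lambda_t,\beta_t\le1/t$ and $\ell_t-\beta_t=\frac12\tanh(t/4)$. The posterior law of $X_0$ given $X_t=x$ is proportional to $e^{\beta_tx\cdot y-\lambda_t|y|^2/2}p_0(\mathrm dy)$. With $\mu_t(x)$ and $\Sigma_t(x)$ its mean and covariance, Tweedie's formulas read
$$
b_t(x)=-\ell_tx+\beta_t\mu_t(x),\qquad L_t(x)=-\ell_tI+\beta_t^2\Sigma_t(x).\tag{1}
$$

**The Second-order Sampler.** A *grid* is any deterministic sequence $T=t_0>\dots>t_N\ge0$. We write $\beta_n$ for $\beta_{t_n}$, and similarly for the other coefficients, and put
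$$
h_n=t_n-t_{n+1},\qquad g_n=h_n\beta_n^2\le\beta_n .
$$
The sampler starts from $\vartheta_0\sim\hat p_T=\mathcal N(0,\sigma_T^2I)$. Given $\vartheta_n=x$, it returns $\vartheta_{n+1}=x_{h_n}$, where
$$
\mathrm dx_u=\big[b_n(x)+L_n(x)(x_u-x)+uM_n(x)\big]\mathrm du+\mathrm dW_u,\qquad x_0=x,
$$
and $M_t=\frac12\Delta b_t-\partial_tb_t$. On a uniform grid this is the scheme $\mathsf{SO}$ of [YY25] with exact coefficients. The Euler scheme $\vartheta^{\sf EM}$ drops the terms in $L_n$ and $M_n$.

Let $\varphi_1(z)=\int_0^1e^{zu}\mathrm du$ and $\varphi_2(z)=\int_0^1(1-u)e^{zu}\mathrm du$, and define
$$
a_n=1-h_n\ell_n+\tfrac14h_n^2\varphi_2(-h_n\ell_n),\qquad s_n^2=h_n\varphi_1(-2h_n\ell_n).
$$

**Lemma 1.** *We have $\vartheta_{n+1}=m_n(\vartheta_n)+S_n(\vartheta_n)\xi_n$ with independent standard Gaussians $\xi_n$, where $S_n=(h_n\varphi_1(2h_nL_n))^{1/2}$ and*
$$
m_n(x)=x+h_nb_n(x)+\tfrac14h_n^2\varphi_2(h_nL_n(x))x=a_nx+h_n\beta_n\mu_n(x)+D_n(x)x.\tag{2}
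$$
*With $G=g_n\|\Sigma_n(x)\|$, the matrices $S_n$ and $D_n$ satisfy*
$$
s_nI\preceq S_n\preceq e^Gs_nI,\qquad0\preceq D_n\preceq h_n^{3/2}S_n,\qquad\|D_n\|\le h_n^2(e^G-1).\tag{3}
$$
*Moreover, $c\min(h_n,1)\le s_n^2\le\min(h_n,1)$ and*
$$
\beta_n/\beta_{n+1}<a_n<1,\qquad a_n\ge ct_n^2\ \text{ if }t_n\le1,\tag{4}
$$
*where the ratio is zero if $t_{n+1}=0$. If $p_0$ is an even law on $\mathbb R$, then*
$$
\|\vartheta_{n+1}\|_q\ge a_n\|\vartheta_n\|_q.\tag{5}
$$

Thus one step can inflate the noise by a factor of about $e^G$, and (4)–(5) limit how much later steps can repair.

## 3 Wasserstein Divergence under Mild Non-convexity

We first allow the curvature of the potential to be slightly negative.

**Theorem 2.** *Let $\eta\in(0,1]$ and $T_\eta=\log(1+1/\eta)$. There is an even $V\in C^\infty(\mathbb R)$, with bounded derivatives of every order at least two and*
$$
-\eta\le V''\le2,\qquad1\le V'(x)/x\le2,
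$$
*such that $p_0\propto e^{-V}$ has the following properties.*

1. *For every grid with $N\ge2$ and $t_1\ge T_\eta$, we have $\mathsf W_1(\mathcal L(\vartheta_N),p_0)=\infty$.*
2. *On uniform grids ending at $0$, we have $\lim_{T\to\infty}\lim_{N\to\infty}\mathsf W_2(\mathcal L(\vartheta_N^{\sf EM}),p_0)=0$.*

*Conversely, if $p_0\propto e^{-V}$ is any density on $\mathbb R^d$ with $\nabla^2V\succeq-\eta I$ and $T<T_\eta$, then $\vartheta_N$ has finite moments of all orders.*

Removing the initialization error requires $T\to\infty$. Hence no guarantee of the form given in [YY25] can follow from smoothness of $p_0$, Gaussian tails and $\nabla^2V\succeq-\eta I$, for any $\eta>0$. Two steps cause the failure. The first throws a particle from distance $r$ into a region of large Hessian at distance $r^2$, with probability $e^{-Cr^2}$. The second injects noise of size $e^{cr^4}$.

## 4 Step Complexity under Bounded Support

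For bounded data all moments are finite, and the question becomes quantitative.

### 4.1 The Two-point Target

Let $p_0=\frac12(\delta_{-1}+\delta_1)$. Denote by $N_q(\varepsilon)$ the smallest number of steps of any grid for which $\mathsf W_q(\mathcal L(\vartheta_N),p_0)\le\varepsilon$. The horizon, the step sizes and the stopping time are all free.

**Theorem 3.** *Fix $q\in[1,\infty)$.*

1. *Fix a decreasing sequence with $t_n=\Gamma/(n^2\log n)$ for all large $n$. As $N\to\infty$, the error $\mathsf W_q(\mathcal L(\vartheta_N),p_0)$ equals $(1+o(1))z_q\sqrt{t_N}$ if $\Gamma>2q$, and tends to infinity if $\Gamma<2q$.*
2. *No grid does asymptotically better. As $\varepsilon\to0$,*
$$
N_q(\varepsilon)=(1+o(1))\,\frac{\sqrt{2q}\;z_q}{\varepsilon\sqrt{\log(1/\varepsilon)}} .
$$

For comparison, the Euler method reaches any $\mathsf W_2$ accuracy on this target in *two* steps. On the grid $(1,\delta,0)$ its output is $\tanh(\beta_\delta\vartheta^{\sf EM}_1)+\sqrt\delta\,\xi_1$ up to $\mathcal O(\delta^2)$ in $\mathbb L_2$. Since $\vartheta_1^{\sf EM}$ has a bounded even density, the error is $\mathcal O(\sqrt\delta)$.

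The threshold has a simple explanation. The exact process is near the origin at time $t$ with probability about $e^{-1/(2t)}$. The sampler can stay there far more cheaply, because at a suitable distance from the origin its inflated noise matches the outward drift. Staying costs a factor of about $1/g_n$ per step, and step $j$ then multiplies the $q$-th moment by about $e^{qg_j}$. Stability therefore requires roughly $qg_j\le j\log j$, while accuracy requires $\sum_jg_j\approx1/t_N\ge z_q^2/\varepsilon^2$.

### 4.2 General Targets on an Interval

Let $\iota=\log(1/\varepsilon)$. Consider the grid with $T=6\iota$ and $h_n=\theta\sigma_n^2$, stopped at the first $t_N\le\varepsilon^2$. It has $N=\mathcal O(\iota/\theta)$ steps.

**Theorem 4.** *Let $\varepsilon$ be below an absolute constant, and let $p_0$ be any law on $[-1,1]$.*

1. *If $\varepsilon\le\theta\iota^2\le1$, then $\mathsf{TV}(\mathcal L(\vartheta_N),p_{t_N})\le C\theta^2\iota^4$.*
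2. *If $\theta=\varepsilon/\iota^2$, then $\mathsf W_2(\mathcal L(\vartheta_N),p_0)\le C\varepsilon$.*

**Corollary 5.** *For $q\in[1,2]$, the number of steps needed to achieve $\mathsf W_q$ error $\varepsilon$ on all laws on $[-1,1]$ lies between $c\,\varepsilon^{-1}\iota^{-1/2}$ and $C\varepsilon^{-1}\iota^3$.*

The rate $\widetilde{\mathcal O}(1/\varepsilon)$ thus survives on this class without smoothness or convexity, and no schedule improves its exponent. In $\mathsf W_1$ the obstruction is purely one of stability. With $\theta=\sqrt\varepsilon/\iota^2$, the TV error is $\mathcal O(\varepsilon)$ after $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ steps, so clipping the output to $[-1,1]$ gives $\mathsf W_1$ error $\mathcal O(\varepsilon)$. Without clipping, Proposition 7 below shows that the same grid has $\mathsf W_1$ error at least $\exp(c\,\varepsilon^{-3/2}/\iota^2)$ on the coin.

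## 5 Divergence in High Dimension

The preceding examples rest on rare events. In high dimension the explosion can be typical. Given a grid, let $\kappa_n=-\log\sigma_n-\frac12e^{-2T}$, which increases with $n$.

**Theorem 6.** *Fix a grid and $\kappa\in(0,\kappa_{N-1})\setminus\{\kappa_0,\dots,\kappa_{N-2}\}$. Let $p_0$ be the empirical measure of $\lceil e^{\kappa d}\rceil$ independent samples from $\mathcal N(0,I_d)$. As $d\to\infty$, with probability tending to one over the data and the samplers,*
$$
|\vartheta_N|\ge e^{d/\log d},\qquad\text{while}\qquad|\vartheta_N^{\sf EM}|=\mathcal O(\sqrt d).
$$

The coefficients of this empirical measure are the Monte Carlo estimates of [YY25, Appendix D] for a standard Gaussian target, computed from one common sample.

## 6 Discussion

Exponentiation also matters for log-concave data once the Hessian is estimated. Take $p_0=\mathcal N(0,1)$. In the last step, replace $L=-\frac12$ by $K-\frac12$ on a set that $\vartheta_{N-1}$ hits with probability $\delta^2/K^2$. The $\mathbb L_2$ error of this estimate is $\delta$, yet $\mathbb E\vartheta_N^2\ge\delta^2K^{-2}h\varphi_1((2K-1)h)\to\infty$ as $K\to\infty$. The Hessian-error term in [YY25, Theorem 6] therefore needs a condition beyond $\mathbb L_2$ accuracy.

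Our lower bounds concern the unmodified sampler on deterministic grids. They suggest capping the eigenvalues of $h_nL_n$ at one, which changes nothing on log-concave data when $h_n\le2$; we do not analyze that variant. The exact power of the logarithm in Corollary 5, and the analogue of Theorem 4(2) for $d\ge2$, remain open.

# Appendix

We often use the following fact.

**(G)** At distance at least $r$ from its mean, a normal density on $\mathbb R$ is at most $1/r$, whatever its variance.

We drop the subscript $n$ when only one step is involved.

## A Proof of Lemma 1

The Fokker–Planck equation gives $2\partial_t\log p_t=d+x\cdot\nabla\log p_t+\Delta\log p_t+|\nabla\log p_t|^2$. Taking the gradient yields
$$
M_t=\tfrac12\Delta b_t-\partial_tb_t=x/4-L_tb_t.\tag{6}
$$
The linear SDE has mean $x+h\varphi_1(hL)b+h^2\varphi_2(hL)M$ and covariance $h\varphi_1(2hL)$. Since $\varphi_1(z)-z\varphi_2(z)=1$, we obtain (2) with $D=\frac14h^2(\varphi_2(hL)-\varphi_2(-h\ell)I)$.

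The bounds (3) follow from (1), from $\varphi_i(z)\le\varphi_i(z+G)\le e^G\varphi_i(z)$, and from $\varphi_2(z)^2\le\varphi_1(2z)$. The bounds on $s^2=(1-e^{-2h\ell})/(2\ell)$ follow from $\frac12<\ell\le\frac12+\frac1h$.

For (4), fix $t$ and compare $a(h)$ with $E(h)=\sinh(\frac{t-h}2)/\sinh(\frac t2)$. Both have value $1$ and slope $-\ell$ at $h=0$. Strict log-concavity of $\sinh$ gives $E(h)<e^{-\ell h}$ for $0<h\le t$. Hence $E''=E/4<e^{-\ell h}/4=a''$, and so $a>E$. Next, $a'=-\ell+(1-e^{-\ell h})/(4\ell)<0$, so $1>a(h)\ge a(t)>0$. Finally, $a(t)=(\frac1{4e}-\frac1{12})t^2+\mathcal O(t^4)$, and the leading coefficient is positive because $e<3$.

If $p_0$ is even, then $x\mu(x)\ge0$, so $|m(x)|\ge a|x|$. Jensen's inequality gives (5). ∎

## B Proof of Theorem 2

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[20,22]$ and vanishes outside $[19,23]$. Define $V(0)=V'(0)=0$ and
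$$
V''(x)=2-(2+\eta)\sum_{k\ge0}\chi(10^{-k}|x|).
$$
The bumps are disjoint, and those meeting $[0,x]$ have total width at most $4\cdot\frac{10}9\cdot\frac x{19}<\frac x3$. The stated bounds on $V$ follow.

Let $Y$ have the posterior law at $(t,x)$, and put $\zeta=\beta_tx$. Integration by parts gives
$$
\mathbb EV'(Y)+\lambda_t\mu_t=\zeta,\qquad\mathbb E[YV'(Y)]+\lambda_t\mathbb EY^2=1+\zeta\mu_t.\tag{7}
$$

**Proof of Claim 1.** Constants here may depend on the grid. Let $t\in\{t_0,t_1\}$, so that $\lambda_t\le\eta$, and let $x\ge0$. By (7), $\mathbb EY^2\le1+\zeta\mu_t$ and $\zeta^2\le9\,\mathbb EY^2$. Hence $\zeta\le3+9\mu_t$, and $\mu_t$ increases from $0$ to $\infty$. For $r=10^k$ define the interval
$$
J_t(r)=\{x:\mu_t(x)\in[20.5r,\,21.5r]\}.
$$
It lies in $[0,Cr]$, and $\Sigma_t\le Cr^2$ on it. Since $\mu_t'=\beta_t\Sigma_t$, its length is at least $c/r$.

The posterior density $f$ is log-convex, hence convex, on $[20r,22r]$. For $x\in J_t(r)$, the function $u\mapsto f(\mu_t+u)+f(\mu_t-u)$ is therefore nondecreasing on $[0,r/2]$. It follows that $\mathbb P(|Y-\mu_t|\le r/4)\le\frac12$, so $\Sigma_t(x)\ge r^2/32$.

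Let $r$ be large. Then $\mathbb P(\vartheta_0\in J_{t_0}(r))\ge e^{-Cr^2}$. On $J_{t_0}(r)$, Lemma 1 gives $e^{cr^2}\le S_0\le e^{Cr^2}$ and $|m_0|\le CrS_0$. The transition density from there is thus at least $e^{-Cr^2}$ throughout $J_{t_1}(r^2)$. On the latter interval $S_1\ge e^{cr^4}$. Therefore
$$
\mathbb E|\vartheta_2|\ge e^{cr^4-Cr^2}\longrightarrow\infty\qquad(r\to\infty).
$$
By (4) and (5), $\mathbb E|\vartheta_N|=\infty$.

**Proof of Claim 2.** The second identity in (7) gives $\|Y\|_2\le1+|\zeta|/(1+\lambda_t)\le1+|x|$. The first gives $\nabla\log p_t(x)=-\alpha_t^{-1}\mathbb EV'(Y)$. Thus $b$ has linear growth on $[0,T]\times\mathbb R$, where it is also smooth. For locally Lipschitz coefficients of linear growth, the Euler scheme converges in $\mathbb L_2$ [HMS02]. Its limit is the backward diffusion started from $\hat p_T$.

Since $\mathbb EX_0=0$ and $\mathbb EX_0^2\le1$, Jensen's inequality gives
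$$
p_T(x)/\hat p_T(x)=\mathbb Ee^{\beta_TxX_0-\lambda_TX_0^2/2}\ge e^{-\lambda_T/2}.
$$
The limiting law is therefore at most $e^{\lambda_T/2}p_0$, and it converges to $p_0$ in $\mathsf W_2$ as $T\to\infty$.

**Proof of the converse.** For $t<T_\eta$, the Brascamp–Lieb inequality gives $\Sigma_t\preceq(\lambda_t-\eta)^{-1}I$. Each $S_n$ is then bounded and each $m_n$ grows at most linearly. ∎

## C Proof of Theorem 3

For the coin, $\mu_n(x)=\tanh(\beta_nx)$ and $\Sigma_n(x)=\operatorname{sech}^2(\beta_nx)$. By symmetry,
$$
\mathsf W_q(\mathcal L(\vartheta_N),p_0)=\big\||\vartheta_N|-1\big\|_q .
$$

### C.1 The Cost of Staying near the Origin

**Proposition 7.** *Let $\Lambda$ exceed an absolute constant. Suppose that $j<N$, that $g_j\ge1$, and that $g_n\le e^\Lambda$ for all $n<j$. Then*
$$
\mathbb E|\vartheta_{j+1}|^q\ge c\,t_j^{q+2}\exp\big(qg_j-j(\Lambda+C\Lambda^{2/3})\big).
$$

**Proof.** We construct intervals $I_n=[x_n,x_n+w_n]$, backwards from $n=j$, such that
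$$
0\le x_n,w_n\le\min(1,\beta_n^{-1/2},\Lambda/\beta_n)\tag{8}
$$
and, for all $x\in I_n$ with $n<j$,
$$
\mathbb P(\vartheta_{n+1}\in I_{n+1}\mid\vartheta_n=x)\ge\frac{w_{n+1}}{w_n}\,e^{-\Lambda-C\Lambda^{2/3}}.\tag{9}
$$
Note that $g_n\ge1$ implies $\beta_n\ge1$, $t_n\le1$ and $h_n\ell_n\le2$. Start with $I_j=[0,1/(\beta_j\sqrt{g_j})]$. On this interval $g_j\Sigma_j\ge g_j-1$, so $S_j\ge ce^{g_j}/\beta_j$.

*Short steps: $g_n\le\Lambda^{2/3}$.* Put $x_n=x_{n+1}$ and $w_n=\max(w_{n+1},s_n)$. Condition (8) holds because $s\le\min(1,\sqrt h)$ and $\sqrt h=\sqrt g/\beta\le\beta^{-1/2}$. On $I_n\subset[0,2]$,
$$
|m(x)-x|\le2(1-a)+h\beta+2D\le C(1+\sqrt g)S.
$$
For $h\le1$, this uses $1-a\le h\beta+h/2$, $h\beta=\sqrt{hg}$ and $D\le S$. For $h>1$, it uses $s\ge c$, $h\beta\le1$ and $D\le2h^3\beta^2\le C$.

The part of $I_{n+1}$ within distance $s$ of $x$ has length at least $\min(w_{n+1},s)=sw_{n+1}/w_n$. Since $s\le S\le e^gs$, the transition density there is at least $s^{-1}e^{-C(1+g)}$. This gives (9).

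*Long steps: $g_n>\Lambda^{2/3}$.* Choose $y\in[\frac12\log g,\log g]$ with $e^{2y}/y=g$, and put
$$
I_n=\{x\ge0:\ y\le g\operatorname{sech}^2(\beta x)\le y+1\}.
$$
Then $I_n\subset[0,\beta^{-1}\log g]$, which gives (8) because $g\le\beta$. The logarithm of $\operatorname{sech}^2$ is $2$-Lipschitz, so $w_n\ge1/(4\Lambda\beta)$.

On $I_n$ we have $S^2\asymp he^{2y}/y=(g/\beta)^2$ and $0\le m\le CS$. By (8), $I_{n+1}\subset[0,2\Lambda/\beta]\subset[0,C\Lambda^{1/3}S]$. The transition probability is therefore at least $(w_{n+1}/S)e^{-C\Lambda^{2/3}}$. Since $S/w_n\le C\Lambda g\le C\Lambda e^\Lambda$, we obtain (9).

By (8), $I_0\subset[0,C\sigma_T]$, so $\mathbb P(\vartheta_0\in I_0)\ge cw_0$. Multiplying the bounds (9) gives $\mathbb P(\vartheta_j\in I_j)\ge cw_je^{-j(\Lambda+C\Lambda^{2/3})}$. The claim follows from $w_j\ge t_j^2$ and the bound on $S_j$. ∎

### C.2 Proof of Claim 1

On these grids, $h_n/t_n\sim2/n$ and $g_n\sim(2/\Gamma)\,n\log n$. If $\Gamma<2q$, divergence follows from Proposition 7 with $j=N-1$ and $\Lambda\sim\log N$.

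Let $\Gamma>2q$, and fix $\rho\in(0,\frac12]$ with $2q/\Gamma<1-\rho$. In this subsection constants may depend on the sequence and on $\rho$. Put $u_n=\beta_n\vartheta_n$. We claim that for large $n$,
$$
\mathbb E\big[e^{-\rho|u_{n+1}|}\mid u_n\big]\le Cg_n^{\rho-1}e^{-\rho|u_n|}.\tag{10}
$$
By symmetry, condition on $u_n=u\ge0$. By (2) and (4), $u_{n+1}$ is Gaussian with mean at least $u+g\tanh u$ and variance $(1+o(1))\,g\varphi_1(2hL)$.

- Let $u\le\log g$. If $u\le1$, the standard deviation exceeds $g$. If $u\ge1$, the mean exceeds $3g/4$. In both cases the density on $[-g/4,g/4]$ is at most $2/g$, using (G) in the second. The left side of (10) is thus at most $C/g\le Cg^{\rho-1}e^{-\rho u}$.
- Let $u>\log g$. The variance is at most $2g$, so $\mathbb Ee^{-\rho u_{n+1}}\le\exp(-\rho u-\frac34\rho g+\rho^2g)\le g^{-1}e^{-\rho u}$.

This proves (10). Iterating it and applying Markov's inequality gives
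$$
\mathbb P(|u_n|\le n)\le\exp\big(-(1-\rho-o(1))\,n\log n\big).\tag{11}
$$

The variables $\xi_n'=\operatorname{sign}(\vartheta_n)\xi_n$ are independent standard Gaussians. Define $r_n$ by
$$
|\vartheta_{n+1}|=a_n|\vartheta_n|+h_n\beta_n+s_n\xi'_n+r_n .
$$
On $\{|u_n|\le n\}$, we have $|r_n|\le Ce^{g_n}(1+|\xi_n|)$. By (11) and the choice of $\rho$, this event contributes at most $Ce^{-cn}$ to $\|r_n\|_q$.

On $\{|u_n|>n\}$, the quantities $1-\tanh|u_n|$, $D_n|\vartheta_n|$ and $S_n-s_n$ are at most $e^{-n}$ for large $n$, by (3). A change of sign adds at most $2S_n(|\xi_n|-\sqrt{g_n}/4)_+$ to $|r_n|$. Altogether $\|r_n\|_q\le Ce^{-cn}$.

Now $a_n-1+h_n\beta_n=\mathcal O(h_nt_n)$ and $\prod_{i=n}^{N-1}a_i=(1+\mathcal O(t_n^2))\,t_N/t_n$. Solve the recursion for $|\vartheta_n|-1$ from a fixed large index $n_0$. Up to $\mathcal O(t_N)$ in $\mathbb L_q$, the variable $|\vartheta_N|-1$ is a centered Gaussian with variance
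$$
\sum_{n_0\le n<N}(1+\mathcal O(t_n^2))\,\frac{t_N^2s_n^2}{t_{n+1}^2}\sim t_N .
$$
This proves Claim 1. Letting $\Gamma\downarrow2q$ also gives the upper bound in Claim 2. ∎

### C.3 Proof of Claim 2

For the lower bound, consider optimal grids along a sequence $\varepsilon\to0$. By the upper bound, $N=\mathcal O(1/(\varepsilon\sqrt\iota))$, where $\iota=\log(1/\varepsilon)$. In particular $N\varepsilon\to0$.

Call a sequence of indices $k\le N$ *late* if $t_k-t_N=\mathcal O(\varepsilon^2)$ and $t_k\le Kt_N$ for some fixed $K$. The next lemma shows that an accurate grid cannot skip the final noise levels.

**Lemma 8.** *If $k$ is late, then eventually $k\ge1$, and $h_{k-1}=\mathcal O(\varepsilon^2)$. If also $k<N$, then*
$$
z_q^2\,t_N(1-t_N/t_k)\le(1+o(1))\varepsilon^2.
$$

**Proof.** Constants here may depend on the sequence. For $k\le n\le N$, let
$$
A_n=\prod_{i=n}^{N-1}a_i,\qquad G_n=\sum_{i=n}^{N-1}A_{i+1}s_i\xi_i .
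$$
By (4), $1\ge A_n\ge(1-o(1))\,t_N/t_n\ge c$ for $k\le n<N$. Kolmogorov's inequality gives $\max_n|G_n|=\mathcal O_{\mathbb P}(\varepsilon)$.

Let $B=[\frac12,\frac32]$. On $B$, the quantities $\beta(1-\tanh\beta x)$ and $\beta^2\operatorname{sech}^2\beta x$ are bounded uniformly in $\beta$. Hence $m_n(x)-1=a_n(x-1)+\mathcal O(h_n)$ and $S_n(x)=s_n+\mathcal O(h_n)$ there. Whenever the path stays in $B$ from index $n$ on,
$$
\vartheta_N-1=A_n(\vartheta_n-1)+G_n+\mathcal O\Big(\sum_{i\ge k}h_i(1+|\xi_i|)\Big),\tag{12}
$$
and the last term is $\mathcal O_{\mathbb P}(\varepsilon^2)$.

For $x\notin B$, the mean satisfies one of the following:

- $m_n(x)\le0$ if $x\le0$;
- $m_n(x)\le1-a_n/2+\mathcal O(h_n)+h_n^{3/2}S_n(x)$ if $0<x<\frac12$;
- $m_n(x)\ge1+a_n/2-\mathcal O(h_n)$ if $x>\frac32$.

So either $S_n(x)\ge1$ or $|m_n(x)-1|\ge c$. By (G), the transition density from $x$ is bounded near $1$. Put $w=\sqrt{\varepsilon/N}$. The probability that some step $n\ge k$ jumps from outside $B$ into $[1-w,1+w]$ is then $\mathcal O(Nw)=o(1)$.

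On $\{\vartheta_N\in B\}$, let $n^*\ge k$ be the first index from which the path stays in $B$. Since $\||\vartheta_N|-1\|_q\le\varepsilon$, (12) gives $\vartheta_{n^*}-1=\mathcal O_{\mathbb P}(\varepsilon)=o_{\mathbb P}(w)$. Hence $n^*=k$ outside an event of probability $o(1)$. The same argument applies to $-B$. Therefore
$$
|\vartheta_N|-1=A_k(|\vartheta_k|-1)+G+o_{\mathbb P}(\varepsilon),\tag{13}
$$
where $G=\operatorname{sign}(\vartheta_k)G_k$ is a centered Gaussian independent of $\vartheta_k$.

In particular $|\vartheta_k|-1=\mathcal O_{\mathbb P}(\varepsilon)$. By (G), this excludes $k=0$. Since $\vartheta_k$ has density at most $1/s_{k-1}$, it also forces $s_{k-1}=\mathcal O(\varepsilon)$, and so $h_{k-1}=\mathcal O(\varepsilon^2)$.

Divide (13) by $\varepsilon$ and pass to weakly convergent subsequences. Fatou's lemma and the inequality $\mathbb E|x+Z|^q\ge\mathbb E|Z|^q$ give $z_q^2\operatorname{Var}G\le(1+o(1))\varepsilon^2$. By Jensen's inequality, $s_i^2\ge h_ie^{-h_i\ell_i}\ge(1-o(1))\,h_it_{i+1}/t_i$. Thus
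$$
\operatorname{Var}G\ge(1-o(1))\,t_N^2\sum_{i=k}^{N-1}\frac{h_i}{t_it_{i+1}}=(1-o(1))\,t_N\Big(1-\frac{t_N}{t_k}\Big).\qquad∎
$$

We complete the proof in three steps.

**Step 1: the final time.** We show that $z_q^2t_N\le(1+o(1))\varepsilon^2$. It suffices to consider subsequences with $t_N\ge c\varepsilon^2$. Fix $K$, and let $k$ be the first index with $t_k\le t_N+K\varepsilon^2$. Then $k$ is late, and by Lemma 8 so is $k-1$. Applying the lemma to $k-1$ gives $\varepsilon^2/t_N+1/K\ge z_q^2-o(1)$. Let $K\to\infty$.

**Step 2: the stability constraint.** Now let $k$ be the first index with $t_k\le2t_N$, and put $\tau=t_{k-1}$. Step 1 and Lemma 8 give $\tau=\mathcal O(\varepsilon^2)$.

If $g_j\ge1$, then $\prod_{i=j+1}^{N-1}a_i\ge c\tau^3$. Indeed, by (4), the factors with $i<k-1$ contribute at least $\tau$, the factor $a_{k-1}$ at least $c\tau^2$, and the remaining factors at least $c$. Since $\|\vartheta_N\|_q\le2$, Proposition 7 and (5) yield
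$$
qg_j\le j(\Lambda+C\Lambda^{2/3})+C\log(1/\tau)\tag{14}
$$
whenever $t_j\ge\tau/3$, $\Lambda$ is large, and $g_n\le e^\Lambda$ for all $n<j$. The bound is trivial if $g_j<1$.

First take $\Lambda=\log(3/\tau)$. This gives $g_j\le CN\log(1/\tau)$ whenever $t_j\ge\tau/3$. Since $t_N<\tau/2$, the steps starting in $(\tau/2,\tau]$ have total length at least $\tau/2$, and one of them has $g_j\ge c/(N\tau)$. Hence $1/\tau\le CN^2\log(1/\tau)$. Together with the bound on $N$, this forces $\tau\asymp\varepsilon^2$ and $N\to\infty$. Consequently
$$
h_j/t_j\le Ct_jg_j=o(1)\qquad\text{whenever }\tau/3\le t_j=\mathcal O(\varepsilon^2).\tag{15}
$$
For $j=k-1$ this gives $t_N\ge t_k/2\ge\tau/3$. So (14) covers every step, and we may apply it again with $\Lambda=\log(CN\iota)\le(1+o(1))\iota$. Summing over $j$ gives
$$
q\sum_{j<N}g_j\le\big(\tfrac12+o(1)\big)N^2\iota.\tag{16}
$$

**Step 3: the accuracy constraint.** Fix $K>1$, and let $k'$ be the first index with $t_{k'}\le Kt_N$. By Lemma 8, $t_{k'-1}=\mathcal O(\varepsilon^2)$. By (15), $g_j=(1+o(1))(1/t_{j+1}-1/t_j)$ uniformly in $j\ge k'-1$. Thus
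$$
\sum_{j<N}g_j\ge(1-o(1))(1-1/K)/t_N .
$$
Combining this with Step 1 and (16), and letting $K\to\infty$, gives $N^2\iota\ge(1-o(1))\,2qz_q^2/\varepsilon^2$. ∎

## D Proof of Theorem 4

Write $p_t=(2\pi\sigma_t^2)^{-1/2}e^{-F_t}$, so that $F_t\ge0$. Under the posterior at $(t,y)$, the variable $U=(y-\alpha_tX_0)/\sigma_t$ satisfies $\mathbb Ee^{U^2/2}=e^{F_t(y)}$ and $F_t'(y)=\mathbb EU/\sigma_t$. Jensen's inequality and $|X_0|\le1$ give
$$
\mathbb Ee^{\gamma U^2}\le e^{2\gamma F_t(y)}\quad(0\le\gamma\le\tfrac12),\qquad\sqrt{2F_t}\text{ is }\sigma_t^{-1}\text{-Lipschitz},\qquad|y|\le1+\sigma_t\sqrt{2F_t(y)}.\tag{17}
$$

### D.1 The One-step Error

**Lemma 9.** *Let $Q_h(x,y)$ be the transition density of a step of length $h=\theta\sigma_t^2$ from time $t$. If $1\le\Lambda\le c/\theta$ and $F_t(y)\le4\Lambda$, then*
$$
\int_{\{F_t\le\Lambda\}}p_t(x)Q_h(x,y)\,\mathrm dx\le\big(1+C(\theta\Lambda)^3\big)\,p_{t-h}(y).
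$$

**Proof.** *Analytic bounds.* Write $\sigma=\sigma_t$. By (17), the ratio $p_t(y+\sigma\zeta)/p_t(y)=\mathbb Ee^{-\zeta U-\zeta^2/2}$ is within $\frac12$ of $1$ for complex $|\zeta|\le c/\sqrt\Lambda$. Cauchy's estimates for its logarithm give
$$
|b_t|\le C\sqrt\Lambda/\sigma,\qquad|L_t|\le C\Lambda/\sigma^2\tag{18}
$$
on a complex disc of radius $c\sigma/\sqrt\Lambda$ around any real point with $F_t\le4\Lambda$. Similarly,
$$
\frac{p_{t-h}(y)}{p_t(y)}=\frac{\sigma}{\sigma_{t-h}}\,\mathbb E\exp\Big(\frac{U^2}2-\frac{(e^{h/2}\sigma U-(e^{h/2}-1)y)^2}{2\sigma_{t-h}^2}\Big).
$$
For complex $|h|\le c\sigma^2/\Lambda$, the exponent has modulus at most $C|h|\sigma^{-2}(U^2+y^2)$. By (17), this ratio is holomorphic and within $\frac12$ of $1$. It therefore differs from its quadratic Taylor polynomial in $h$ by at most $C(\theta\Lambda)^3$.

*Expansion of the scheme.* Substitute $x=y+uz$ with $u=\sqrt h$. Then $p_t(x)Q_h(x,y)\,\mathrm dx=p_t(y)R(u,z)\,\mathcal N(0,1)(\mathrm dz)$, where
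$$
R(u,z)=\frac{p_t(x)}{p_t(y)\sqrt\Phi}\exp\Big(\frac{z^2}2-\frac{(z+uB)^2}{2\Phi}\Big),
$$
$\Phi=\varphi_1(2u^2L_t(x))$ and $B=b_t(x)+\frac14u^2\varphi_2(u^2L_t(x))x$.

For complex $|u|\le r(z):=c\sigma/\sqrt{\Lambda(1+z^2)}$, (18) gives $|\Phi-1|\le\frac1{2(1+z^2)}$ and $|uB|\le(1+z^2)^{-1/2}$. So $R(\cdot,z)$ is holomorphic and bounded by $C$ on this disc. Let $P(u,z)$ be its Taylor polynomial of degree five.

If $u\le r(z)/2$, then $|R-P|\le C(u/r(z))^6$. If $u>r(z)/2$, then $|P|\le C(u/r(z))^6$ and $z^2\ge c/(\theta\Lambda)$. In the latter case, $F_t(x)\le\Lambda$ implies $|\Phi-1|\le\frac1{10}$, $|uB|\le1$ and $p_t(x)/p_t(y)\le e^{|z|}$, by (17) and (18). Hence $R\le Ce^{z^2/4}$ there.

We now integrate over $z$. Odd powers of $u$ vanish because $R(-u,-z)=R(u,z)$. This gives
$$
\frac1{p_t(y)}\int_{\{F_t\le\Lambda\}}p_t(x)Q_h(x,y)\,\mathrm dx\le c_0(y)+c_1(y)h+c_2(y)h^2+C(\theta\Lambda)^3,\tag{19}
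$$
with continuous coefficients $c_i$ that do not depend on $h$ or $\Lambda$. If $F_t(y)\le\Lambda/4$, then $u\le r(z)/2$ implies $F_t(x)\le\Lambda$, so the matching lower bound also holds.

*Identification of the coefficients.* Let $f\in C_c^\infty(\mathbb R)$ and $\mathcal Af=b_tf'+\frac12f''$. Taylor's formula and (2) give, locally uniformly as $h\to0$,
$$
Q_hf=f+h\mathcal Af+\tfrac{h^2}2\Big(\tfrac x4f'+(L_t+b_t^2)f''+b_tf'''+\tfrac14f''''\Big)+\mathcal O(h^3).
$$
By (6), the bracket equals $\mathcal A^2f-(\partial_tb_t)f'$. Since $-\partial_t\int fp_t=\int(\mathcal Af)p_t$, integrating against $p_t$ reproduces the Taylor expansion of $\int fp_{t-h}$ through order two. Compare this with the two-sided form of (19), taking $\Lambda$ so large that $f$ is supported in $\{F_t\le\Lambda/4\}$. We find $p_tc_i=(-\partial_t)^ip_t/i!$ for $i\le2$. The lemma follows from (19) and the first paragraph. ∎

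### D.2 A Moment Bound

**Lemma 10.** *If $\theta=\varepsilon/\iota^2$, then $\|\vartheta_N\|_4\le\exp(C/(\varepsilon\iota))$.*

**Proof.** Every step has $g_n=\theta\lambda_n\le g:=1/(\varepsilon\iota^2)$. Let $\psi_\lambda(\zeta)$ be the mean of the law proportional to $e^{\zeta y-\lambda y^2/2}p_0(\mathrm dy)$. The functions $\lambda y^2/2\pm\lambda y$ are monotone on $[-1,1]$, so
$$
\psi_0(\zeta-\lambda)\le\psi_\lambda(\zeta)\le\psi_0(\zeta+\lambda).
$$
The variance $\psi_\lambda'$ satisfies $|\psi_\lambda''|\le2\psi_\lambda'$. Hence $\psi'_\lambda(\zeta)\le C\big(\psi_0(\zeta+\lambda+1)-\psi_0(\zeta-\lambda)\big)$.

Put $R=\varepsilon^{-4}$, and call $\{R^k\le|x|<R^{k+1}\}$ cell $k$. For $n<N$ we have $\varepsilon^3\le\beta_n\le\varepsilon^{-2}$ and $\lambda_n\le\varepsilon^{-2}$. On cell $k\ge2$ it follows that $\Sigma_n\le v_k$ for all $n<N$, where $v_k$ is $C$ times the variation of $\psi_0$ on $\{R^{k-1}\le|\zeta|\le R^{k+2}\}$. Since $\psi_0$ is monotone and bounded, $\sum_kv_k\le C$. Call cell $k$ *active* if $gv_k\ge1$. There are at most $Cg$ active cells.

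Let $\Xi=|\vartheta_0|+R^2+N(1+e^g\max_n|\xi_n|)$, and let $n_0$ be the last index with $|\vartheta_{n_0}|\le\Xi$. If $n_0<N$, Lemma 1 gives $|\vartheta_{n_0+1}|\le3e^g\Xi$. Each later step from cell $k$ multiplies $|\vartheta_n|$ by at most $1+1/N+h_n^2e^{gv_k}$.

Steps from inactive cells increase $\log|\vartheta_n|$ by at most $C$ in total, because $\sum_nh_n^2\le1$. All upward moves of $\log|\vartheta_n|$ from an active cell $k$ lie within the single interval $[k\log R,(k+1)\log R+gv_k+2]$. These intervals have total length at most $Cg\iota$. The upward moves cover every value between $\log|\vartheta_{n_0+1}|$ and any larger final value, so $|\vartheta_N|\le e^{Cg\iota}\Xi$. Finally, $\|\Xi\|_4\le e^g\varepsilon^{-C}$. ∎

### D.3 Conclusion of the Proof

Fix $1\le\Lambda\le c/\theta$. Kill the chain at index $n$ if $F_{t_n}(\vartheta_n)>\Lambda$, or if $n\ge1$ and $F_{t_{n-1}}(\vartheta_n)>4\Lambda$.

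On $\{F_T\le\Lambda\}$ we have $\hat p_T/p_T\le e^{\beta_T|x|+\lambda_T/2}\le e^{C\varepsilon^3\sqrt\Lambda}$. By Lemma 9 and induction, the surviving part of $\vartheta_n$ has density at most $Kp_{t_n}$, where
$$
K=\exp\big(C\varepsilon^3\sqrt\Lambda+CN(\theta\Lambda)^3\big).
$$
For $n\ge1$, this bound holds already before the test $F_{t_n}(\vartheta_n)>\Lambda$ is applied.

By (17), $p_t(F_t>\Lambda)\le\sigma_t^{-1}e^{-\Lambda/2}\int e^{-F_t/2}\le C\sigma_t^{-1}e^{-\Lambda/2}$. By (17) and (18), the second kind of killing requires $|\xi_{n-1}|\ge\frac12\sqrt{\Lambda/\theta}$, which has probability at most $e^{-\Lambda}$. Killing at index zero has probability at most $Ce^{-\Lambda/2}$, since $F_T(x)\le x^2/\sigma_T^2+2$. Therefore
$$
\mathbb P(\text{killed})\le CNK\varepsilon^{-1}e^{-\Lambda/2},\qquad\mathsf{TV}(\mathcal L(\vartheta_N),p_{t_N})\le K-1+\mathbb P(\text{killed}).
$$
Taking $\Lambda=10\iota$ proves Claim 1.

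For Claim 2, take $\Lambda=1/\varepsilon$ instead. Then $\log K=\mathcal O(1/(\varepsilon\iota^3))$, and survival implies $|\vartheta_N|\le2$ by (17). Hence $\mathbb P(|\vartheta_N|>2)\le e^{-1/(3\varepsilon)}$. Lemma 10 and the Cauchy–Schwarz inequality give $\mathbb E[\vartheta_N^2;|\vartheta_N|>2]\le e^{-c/\varepsilon}$. The same tail bound holds for $p_{t_N}$.

The inequality $\mathsf W_2^2(\mu,\nu)\le2\int x^2\,\mathrm d|\mu-\nu|$ [Vil09, Theorem 6.15] and Claim 1 now give $\mathsf W_2(\mathcal L(\vartheta_N),p_{t_N})\le C\varepsilon$. Since $\mathsf W_2(p_{t_N},p_0)\le C\sqrt{t_N}\le C\varepsilon$, the proof is complete. ∎

## E Proof of Theorem 6

Constants here depend on the grid and on $\kappa$. Let $y_1,\dots,y_M$ be the data. By a union bound, with probability tending to one,
$$
\max_i|y_i|\le C\sqrt d,\qquad\min_{i\ne k}|y_i-y_k|\ge c\sqrt d.\tag{20}
$$
The statement about the Euler scheme follows from (1) and (20).

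Let $\bar\vartheta_n$ be the sampler for the target $\mathcal N(0,I_d)$, independent of the data. By (2) it is an exact Ornstein–Uhlenbeck chain, so $\bar\vartheta_n\sim\mathcal N(0,v_nI)$ with $v_n=1-e^{t_n-2T}$.

Fix $n<N$ and points $x\in\mathbb R^d$ with $|x|^2/d\to v_n$. Let $w$ be the density of $\mathcal N(\alpha_nx,\sigma_n^2I)$ with respect to $\mathcal N(0,I)$. The posterior weight of $y_i$ is proportional to $w(y_i)$. A Gaussian integral gives, for $r>-1/\lambda_n$,
$$
\tfrac1d\log\mathbb Ew(y_1)^r\to\phi_n(r)=-r\log\sigma_n-\tfrac12\log(1+r\lambda_n)+\tfrac{v_n}2\Big(r-\frac r{\sigma_n^2+r\alpha_n^2}\Big).
$$
This function is strictly convex, with $\phi_n(0)=\phi_n(1)=0$ and $\phi_n'(1)=\kappa_n$. Let $j\le N-1$ be the first index with $\kappa_j>\kappa$.

**Step 1: before index $j$.** For $n<j$, choose $r\in(1,2]$ with $\phi_n(r)<(r-1)\kappa$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_iZ_i|^r\le2\sum_i\mathbb E|Z_i|^r$ for independent centered $Z_i$. For each monomial $f$ of degree at most two, it gives
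$$
\mathbb E\Big|\frac1M\sum_iw(y_i)f(y_i)-\mathbb E[w(y_1)f(y_1)]\Big|^r\le M^{1-r}e^{d\phi_n(r)+o(d)}\le e^{-cd}.
$$
With probability tending to one, the posterior mean and covariance at $\bar\vartheta_n$ are therefore within $e^{-cd}$ of those for the Gaussian target. The two transition kernels at $\bar\vartheta_n$ then differ by $o(1)$ in TV. Summing over $n<j$, we may replace $\vartheta_j$ by $x=\bar\vartheta_j$, which is independent of the data.

**Step 2: the explosion.** Condition on $x$, and let $W_i=\log w(y_i)$. Since $\log w$ is concave, Prékopa's theorem shows that $H(u)=-\log\mathbb P(W_1\ge u)$ is convex. Thus $W_i=\Psi(E_i)$, where $\Psi=H^{-1}$ is concave and increasing and the $E_i$ are independent standard exponentials.

By the Gärtner–Ellis theorem, $H(d\phi_j'(r))/d\to r\phi_j'(r)-\phi_j(r)$ for $r>0$. The right side increases from $0$ to $\kappa_j$ as $r$ runs through $(0,1)$. So $\Psi(d\,\cdot)/d$ converges on $(0,\kappa_j)$ to a function whose slope at the point with parameter $r$ is $1/r>1$. Fix $\kappa'\in(\kappa,\kappa_j)$. By concavity, for large $d$ the slope of $\Psi$ is at least some $\rho>1$ on $(0,\kappa'd]$, and at most $C$ on $[\kappa d/2,\infty)$.

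The two largest exponentials $E_{(1)}\ge E_{(2)}$ equal $\kappa d+\mathcal O_{\mathbb P}(1)$. Hence $W_{(1)}-W_{(2)}=\mathcal O_{\mathbb P}(1)$ and, with probability tending to one,
$$
\sum_ie^{W_i-W_{(1)}}\le\sum_ie^{\rho(E_i-E_{(1)})}.
$$
The last sum has the law of $\sum_{i\le M}(\tau_1/\tau_i)^\rho$, where the $\tau_i$ are the arrival times of a unit Poisson process. It is therefore $\mathcal O_{\mathbb P}(1)$.

Consequently the two largest posterior weights $\pi_1,\pi_2$ are bounded away from zero in probability. By (20), $\|\Sigma_j(x)\|\ge c\pi_1\pi_2d$. By (1), the next step has standard deviation at least $e^{3d/\log d}$ in some direction, with probability tending to one. Thus $|\vartheta_{j+1}|\ge e^{2d/\log d}$ with probability tending to one.

**Step 3: after index $j$.** Since $D_n\succeq0$, (2) and (20) give $|m_n(x)|\ge a_n|x|-C\sqrt d$, with $a_n>0$ by (4). Projecting on the direction of the mean and using (G), we get
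$$
\mathbb P\big(|\vartheta_{n+1}|<|m_n(\vartheta_n)|/d\big)\le C/d.
$$
With probability tending to one, the finitely many remaining steps therefore reduce the norm by at most a power of $d$. This proves the theorem. ∎
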